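# Simplifying MMD-GAN Stability Analysis with a Distance Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial nets (GANs) can be trained with the maximum mean discrepancy (MMD), using an attractive or a repulsive loss for the discriminator. The main theorem of Wang et al. (2019) states that this training is locally exponentially stable wherever the generator reproduces the data distribution. This note contributes two things. First, we replace their Jacobian analysis, and the stability theorem it cites, by one differential inequality for the distance to the set of exact generators. Second, we determine the exact scope of the theorem. As printed, it is false: the original proof uses an unstated non-degeneracy assumption, without which the repulsive loss need not even be Lyapunov stable. Our proof works under that assumption and under the strictly weaker condition of quadratic growth, which we show to be necessary. It therefore establishes the theorem at every equilibrium where the theorem is true.

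## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a generator to data by training it against a discriminator. In MMD-GAN (Li et al., 2017; Bińkowski et al., 2018), the discriminator supplies features, and the generator minimizes a kernel distance between the features of real and generated samples. Since the two networks descend different losses, convergence is not automatic even next to a solution.

Local convergence of GANs is usually studied by linearization (Nagarajan & Kolter, 2017; Mescheder et al., 2018). Wang et al. (2019, Proposition 1) took this route for MMD-GAN. They differentiate the kernel expectations twice to obtain the four blocks of the Jacobian, and remove null directions with two eigendecompositions. They then invoke Theorem A.4 of Nagarajan & Kolter (2017) on systems with a subspace of equilibria. Mehrjou et al. (2019) used the same method for a related model. We know of no simpler earlier proof.

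Our proof starts from the fact that both losses vanish for every discriminator once the generator is exact. Consequently, both networks move at a speed at most proportional to the generator's distance from exactness. This distance decays exponentially, so the trajectory has finite length and converges. No derivative of the kernel is computed and no stability theorem is used.

Section 2 fixes the model. Section 3 states the result, shows by example that the printed statement needs a correction, and gives the proof and its converse. Section 4 relates the argument to earlier work.

## 2 MMD-GAN

Write $u=\theta_G\in\mathbb R^m$ and $v=\theta_D\in\mathbb R^n$ for the parameters of the generator $G_u$ and the discriminator $D_v$, and put $\theta=(u,v)$. Let $P_X$ be the data distribution and $P_u$ the distribution of $G_u(z)$, where $z$ is the latent variable. Fix a bounded positive definite kernel $k$, and let $k_v(a,b)=k(D_v(a),D_v(b))$. For independent $x,x'\sim P_X$ and $y,y'\sim P_u$, the losses are

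$$
\begin{aligned}
L_G(u,v)&=\mathbb E[k_v(x,x')]-2\,\mathbb E[k_v(x,y)]+\mathbb E[k_v(y,y')],\\
L_D(u,v)&=\lambda\,\mathbb E[k_v(x,x')]-(\lambda-1)\,\mathbb E[k_v(x,y)]-\mathbb E[k_v(y,y')].
\end{aligned}\tag{1}
$$

The loss $L_G$ is the squared distance between two kernel mean embeddings (Gretton et al., 2012), so $L_G\ge0$. The constant $\lambda\in\mathbb R$ is arbitrary. The attractive loss has $\lambda=-1$ and the repulsive loss has $\lambda=1$.

Let $\tau>0$ be any ratio of learning rates, and put $g=\nabla_uL_G$ and $F=(g,\tau\nabla_vL_D)$. We consider the gradient flow and gradient descent with step size $\rho>0$:

$$
\dot\theta=-F(\theta),\qquad\qquad \theta_{j+1}=\theta_j-\rho F(\theta_j).
$$

Wang et al. (2019) analyze the flow with $\tau=1$. Throughout, $G_u(z)$ is continuous in $u$ and $F$ is continuously differentiable. Their linearization needs this regularity too.

Define the set of exact generators and the distance to it:

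$$
S=\{u:P_u=P_X\},\qquad d(u)=\operatorname{dist}(u,S).
$$

The set $S$ is closed, because $\mathbb E[f(G_u(z))]$ is continuous in $u$ for every bounded continuous $f$.

The equilibria will not be isolated, so stability means convergence to a nearby equilibrium. We call $\theta^*\in S\times\mathbb R^n$ **locally exponentially stable** if there are $C,c>0$ such that every trajectory starting sufficiently near $\theta^*$ exists for all $t\ge0$ and satisfies

$$
\|\theta(t)-\theta_\infty\|\le Ce^{-ct}\,d(u(0))\tag{2}
$$

for some limit $\theta_\infty\in S\times\mathbb R^n$. For gradient descent, $t$ is the iteration number. Since $d(u(0))\le\|\theta(0)-\theta^*\|$, this includes Lyapunov stability.

## 3 Stability Analysis of MMD-GAN

### 3.1 Main Proposition

Fix $u^*\in S$ and any $v^*\in\mathbb R^n$. Write

$$
\theta^*=(u^*,v^*),\qquad V(u)=L_G(u,v^*),\qquad H=\nabla^2V(u^*).
$$

The original proof relies on the following condition, which is absent from the original statement.

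**Assumption 1** (implicit in Wang et al., 2019). *For all sufficiently small $a\in\operatorname{null}(H)$, we have $u^*+a\in S$.*

It enters at the end of their Appendix A.3, where $-H$ is called $J_{GG}$. They observe that null directions may leave the generated distribution unchanged, and then treat all null directions in this way. Their method cannot avoid this step. The theorem they cite requires the points $(u^*+a,v^*)$ to be equilibria, which forces $V(u^*+a)=0$, and their Lemma A.1 then gives $u^*+a\in S$.

A weaker condition is enough.

**Assumption 2** (quadratic growth). *There is $\mu>0$ such that $V(u)\ge\mu\,d(u)^2$ for all $u$ near $u^*$.*

**Proposition 1.** *Let $P_{u^*}=P_X$. For every $v^*$, $\lambda$ and $\tau>0$, the point $\theta^*=(u^*,v^*)$ is an equilibrium. Under either Assumption 1 or Assumption 2, it is locally exponentially stable for the gradient flow, and for gradient descent with any sufficiently small step size.*

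The kernel need not be stationary or characteristic, and the discriminator need not be injective. Section 3.4 shows that Assumption 2 cannot be weakened.

### 3.2 Case Study

Two examples explain the assumptions. Neither is used in the proof.

Take $P_X=\mathcal N(0,1)$, $z\sim\mathcal N(0,I_2)$, $D_v(x)=vx$ and $k(a,b)=e^{-(a-b)^2/2}$. Suppose $P_u=\mathcal N(0,1+q)$. The three expectations in Eq. 1 are then $\varphi(0)$, $\varphi(q)$ and $\varphi(2q)$, where $\varphi(q)=(1+v^2(2+q))^{-1/2}$. Both losses are thus analytic in $(q,v)$ near $q=0$, with

$$
L_G=\frac{3v^4}{4(1+2v^2)^{5/2}}\,q^2+O(q^3),\qquad
L_D=\frac{(\lambda+1)v^2}{2(1+2v^2)^{3/2}}\,q+O(q^2).\tag{3}
$$

**(a) The printed statement is false.** Let $G_u(z)=z_1+uz_2$, so that $q=u^2$ and $S=\{0\}$, and take $\theta^*=(0,2)$. The data distribution is realizable, the kernel is Gaussian, and every nearby discriminator is injective. All the stated hypotheses of Wang et al. (2019) therefore hold. By Eq. 3, the flow has the form

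$$
\dot u=-\alpha(\theta)u^3,\qquad \dot v=\beta(\theta)u^2,
$$

where $\alpha,\beta$ are continuous, $\alpha(\theta^*)=16/81$ and $\beta(\theta^*)=2\tau(\lambda+1)/81$.

Choose a ball around $\theta^*$ on which $0<\alpha\le1/2$. A trajectory that has $u(0)\neq0$ and stays in this ball satisfies $\frac{d}{dt}u^{-2}=2\alpha\le1$. Hence

$$
u(t)^2\ge\frac1{t+u(0)^{-2}},
$$

which rules out exponential stability for every $\lambda$.

If $\lambda\ne-1$, shrink the ball so that $\beta$ has constant sign and is bounded away from zero. A trajectory as above would have $\int_0^\infty u^2\,dt=\infty$, and so $|v(t)|\to\infty$, a contradiction. Every trajectory with $u(0)\neq0$ therefore leaves the ball. In particular, with the repulsive loss, $\theta^*$ is not even Lyapunov stable.

**(b) Assumption 2 can hold without Assumption 1.** Let $G_u(z)=u_1z_1+u_2z_2$. Now $S$ is the unit circle and $|q|=\big|\|u\|^2-1\big|\ge d(u)$. By Eq. 3, Assumption 2 holds for every $u^*\in S$ and $v^*\ne0$. Assumption 1 fails, because $u^*+\operatorname{null}(H)$ is the tangent line to the circle.

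### 3.3 Proof of Proposition 1

We first find the equilibria, then expand around them, and finally show that $d$ contracts.

**Proposition 1 (Part 1).** *$F(p,v)=0$ for all $p\in S$ and all $v$.*

*Proof.* At $p\in S$, the three expectations in Eq. 1 are equal, so $L_G(p,v)=L_D(p,v)=0$ for all $v$. Since $L_D(p,\cdot)$ is constant, $\nabla_vL_D(p,v)=0$. Since $p$ minimizes the nonnegative function $L_G(\cdot,v)$, also $\nabla_uL_G(p,v)=0$. ∎

**Lemma 1.** *Let $p\in S$ and $w=u-p$. As $(u,p,v)\to(u^*,u^*,v^*)$,*

$$
F(u,v)=O(\|w\|),\qquad g(u,v)=Hw+o(\|w\|),\qquad V(u)=\tfrac12\langle Hw,w\rangle+o(\|w\|^2).
$$

*Proof.* By Part 1, $F(u,v)=\int_0^1\partial_uF(p+sw,v)\,w\,ds$. The first two estimates follow because $\partial_uF$ is continuous and $\partial_ug(\theta^*)=H$. For the third, insert the second into $V(u)=\int_0^1\langle g(p+sw,v^*),w\rangle\,ds$. ∎

**Proposition 1 (Part 2).** *Under either assumption, $\theta^*$ is locally exponentially stable.*

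*Proof.* Assumption 1 implies Assumption 2. Indeed, $H$ is positive semidefinite because $u^*$ minimizes $V$, so there is $\sigma>0$ with $\langle Hw,w\rangle\ge\sigma\|w\|^2$ for all $w\perp\operatorname{null}(H)$. For $u$ near $u^*$, the orthogonal projection $p$ of $u$ onto $u^*+\operatorname{null}(H)$ lies in $S$. Lemma 1 then gives $V(u)\ge\frac\sigma4\|u-p\|^2\ge\frac\sigma4d(u)^2$.

Now let Assumption 2 hold, and let $p$ be any point of $S$ nearest to $u$. Since $\|p-u^*\|\le2\|u-u^*\|$, Lemma 1 applies and gives

$$
\langle g(u,v),u-p\rangle=2V(u)+o(d(u)^2).
$$

Hence there are a constant $M>\mu$ and a closed ball $B$ of radius $r>0$ around $\theta^*$ on which

$$
\langle g(u,v),u-p\rangle\ge\mu\,d(u)^2,\qquad \|F(u,v)\|\le M\,d(u).\tag{4}
$$

Start at a point $\theta_0$ with $(1+2M/\mu)\|\theta_0-\theta^*\|<r$, and put $d_0=d(u_0)$. A path from $\theta_0$ of length at most $2Md_0/\mu$ cannot reach the boundary of $B$.

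*Gradient flow.* While the trajectory is in $B$, the function $d(u(t))^2$ is Lipschitz in $t$. If $p$ is nearest to $u(t)$, then $d(u(s))^2\le\|u(s)-p\|^2$, with equality at $s=t$. For almost every $t$, the two sides therefore have the same derivative at $s=t$, and

$$
\frac{d}{dt}\,d(u)^2=-2\langle g(u,v),u-p\rangle\le-2\mu\,d(u)^2.
$$

Thus $d(u(t))\le e^{-\mu t}d_0$ and $\|\dot\theta(t)\|\le Me^{-\mu t}d_0$. The trajectory has length at most $Md_0/\mu$, so it stays in $B$, exists for all time and converges. Its limit lies in $S\times\mathbb R^n$ because $d(u(t))\to0$. Integrating the speed from $t$ to $\infty$ gives Eq. 2 with $C=M/\mu$ and $c=\mu$.

*Gradient descent.* Let $\rho\le\mu/M^2$. If $\theta_j\in B$ and $p$ is nearest to $u_j$, Eq. 4 gives

$$
d(u_{j+1})^2\le\|u_j-p-\rho g(\theta_j)\|^2\le(1-2\rho\mu+\rho^2M^2)\,d(u_j)^2\le(1-\rho\mu/2)^2\,d(u_j)^2.
$$

While the iterates are in $B$, step $j$ therefore has length at most $\rho M(1-\rho\mu/2)^jd_0$. These bounds sum to $2Md_0/\mu$, so by induction all iterates lie in $B$. Summing the tail gives Eq. 2 with $C=2M/\mu$ and $c=\rho\mu/2$. ∎

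### 3.4 Discussion on Assumption 2

The following converse shows that Proposition 1 omits no case in which the original conclusion holds.

**Proposition 2.** *If $\theta^*\in S\times\mathbb R^n$ is locally exponentially stable for the gradient flow, then Assumption 2 holds.*

*Proof.* With $C,c$ as in Eq. 2, fix $T>0$ such that $Ce^{-cT}\le1/2$. Start the flow at $(u_0,v^*)$, put $d_0=d(u_0)$, and let $u_0\to u^*$. By Eq. 2, the whole trajectory stays within $2Cd_0$ of its starting point, and $d(u(t))\le Ce^{-ct}d_0$. In particular, $\|u(T)-u_0\|\ge d_0-d(u(T))\ge d_0/2$.

Apply Lemma 1 at $(u(t),v(t))$ and at $(u(t),v^*)$, with $p$ nearest to $u(t)$. Uniformly in $t$, it gives $\dot u=O(d_0)$ and $\nabla V(u)=-\dot u+o(d_0)$. Using $V\ge0$ and then the Cauchy–Schwarz inequality,

$$
V(u_0)\ge V(u_0)-V(u(T))=\int_0^T\|\dot u\|^2\,dt+o(d_0^2)\ge\frac{d_0^2}{4T}+o(d_0^2).
$$

So Assumption 2 holds with $\mu=1/(8T)$. ∎

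Assumption 2 involves neither $\lambda$ nor $\tau$. The attractive and repulsive flows therefore have the same locally exponentially stable equilibria in $S\times\mathbb R^n$, whatever the ratio of learning rates.

## 4 Discussion

The losses in Eq. 1 and the stability statement come from Wang et al. (2019). Assumption 1 is the counterpart of the flatness condition that Nagarajan & Kolter (2017) impose explicitly in their setting. Mescheder et al. (2018) allow curved manifolds of equilibria for regularized GANs, by straightening them in local coordinates before linearizing.

The tools in Section 3.3 come from the minimization of a single function. The first inequality in Eq. 4 is a restricted secant inequality (Zhang & Yin, 2013; see also Karimi et al., 2016). The closest argument is that of Liu et al. (2023), who derive a similar "aiming" inequality from quadratic growth for a loss with Lipschitz Hessian, and use it to contract the distance to the minimizers. Trapping a trajectory by bounding its length is classical (Polyak, 1963). Proposition 2 also has a one-player analogue: Abbaszadehpeivasti et al. (2023) show that the Polyak–Łojasiewicz inequality is necessary for linear convergence of gradient descent. What lets these tools apply to a two-player game is Part 1. Because $F$ vanishes on all of $S\times\mathbb R^n$, Eq. 4 holds uniformly over nearby discriminators, and the direction in which the discriminator moves is irrelevant.

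Quadratic growth can also be connected to linearization. Rebjock & Boumal (2024) show that, for $C^2$ functions, it is equivalent to the minimizers forming a manifold with positive definite normal Hessian. Prüss et al. (2009) prove a principle of linearized stability near manifolds of equilibria. Combining the two would give another route to stability of the flow, but the direct proof needs neither.

Like the original analysis, ours concerns smooth population losses and a realizable data distribution. It does not address minibatch noise, adaptive optimizers, the clipped RBF-B kernel of Wang et al. (2019), or the non-realizable case.

## References

- H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optimization Letters*, 2023. arXiv:2204.00647.
- M. Bińkowski, D. J. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. In *ICLR*, 2018.
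- I. Goodfellow et al. Generative adversarial nets. In *NIPS*, 2014.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.
- C.-L. Li, W.-C. Chang, Y. Cheng, Y. Yang, and B. Póczos. MMD GAN: Towards deeper understanding of moment matching network. In *NIPS*, 2017.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
- A. Mehrjou, W. Jitkrittum, K. Muandet, and B. Schölkopf. Kernel-guided training of implicit generative models with stability guarantees. arXiv:1910.14428, 2019.
- L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018. arXiv:1801.04406.
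- V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. In *NIPS*, 2017. arXiv:1706.04156.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.
- J. Prüss, G. Simonett, and R. Zacher. On convergence of solutions to equilibria for quasilinear parabolic problems. *Journal of Differential Equations*, 2009. arXiv:0807.1539.
- Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, version of 2024.
- W. Wang, Y. Sun, and S. Halgamuge. Improving MMD-GAN training with repulsive loss function. In *ICLR*, 2019. arXiv:1812.09916.
- H. Zhang and W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645, 2013.
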